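# The Cost of Finding the Frequency: A Sharp Low-Order Sample Exponent for UFDM under Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the uniform Fourier dependence measure (UFDM) of Daniušis et al., truncated at a fixed frequency radius $t$, for two $d$-dimensional vectors with standard Gaussian marginals. Their concentration bound shows that $O(d\log d)$ observations suffice if a non-convex maximisation is solved globally. We show that statistics of bounded order, including low-degree polynomials, need far more. To separate independence from $\mathrm{UFDM}^t\ge\varepsilon$ in mean relative to their null standard deviation, they need of order $d^{k^*/2}$ observations, where
$$\frac{k^*}{2}=\frac14\Big(t+\sqrt{2\log(1/\varepsilon)}\Big)^2+O_\varepsilon(1).$$
An explicit test, polynomial-time for fixed $t$ and $\varepsilon$, attains this sample size against all such alternatives. Up to logarithmic factors, the lower bound also holds for statistical query algorithms with polynomially many queries. The exponent comes from an extremal theorem: if all cross-cumulants through order $k$ vanish, the largest possible $\mathrm{UFDM}^t$ is $\exp(-(\sqrt{2k}-t)_+^2/2)+O(k^{-1/2})$, uniformly in $t$ and $d$. At the radius $t=25$ of the original experiments, the exponent is at least $156$, even for $\varepsilon=0.98$.

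**Keywords:** statistical dependence; characteristic functions; cumulants; independence testing; moment problem; statistical queries

## 1. Introduction

Daniušis, Juneja, Kuzma and Marcinkevičius [1] measure dependence by the largest gap between the joint characteristic function (CF) and the product of the marginal CFs. Their statistical guarantee concerns the global maximum of the empirical gap over a ball. They compute this maximum by gradient ascent, starting from the leading singular vectors of the cross-covariance matrix. They report that this SVD warm-up is essential, and that power falls in preliminary experiments in higher dimension.

In this paper, we ask how much a better warm-up, a better optimiser or a relaxation of the supremum could achieve. We first fix the notation and the models of computation, and then review earlier work (Section 2). Section 3 states the results, Section 4 treats the radius used in [1], and Section 5 discusses limitations. The proofs are in Appendix A. Our contributions, all for standard Gaussian marginals, are the following:

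- **Extremal dependence.** We determine, with uniform error $O(k^{-1/2})$, how large the truncated UFDM can be when all cross-cumulants through order $k$ vanish. We construct pairs that attain this value.
- **Sample exponent.** We determine the exponent of $d$ at which bounded-order statistics detect a given level of UFDM. We also prove a statistical query lower bound with the same exponent.

### 1.1. Truncated UFDM

Let $\mathcal G_d$ be the standard Gaussian measure on $\mathbb R^d$, and let $\mathcal G=\mathcal G_1$. Let $\mathcal C_d$ be the set of laws of $Z=(X,Y)$ with $X\sim\mathcal G_d$ and $Y\sim\mathcal G_d$. The joint law is otherwise arbitrary, and independence means $Z\sim P_0:=\mathcal G_{2d}$. For $\gamma=(\alpha,\beta)$, the definitions of [1] become
$$\Delta(\gamma)=\mathbb Ee^{i\gamma^TZ}-e^{-\|\gamma\|^2/2},\qquad \mathrm{UFDM}^t=\max_{\|\gamma\|\le t}|\Delta(\gamma)|.$$
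Given $t>0$, $\varepsilon\in(0,1)$ and i.i.d. observations $Z_1,\dots,Z_n\sim P\in\mathcal C_d$, we test
$$H_0:\ P=P_0\qquad\text{against}\qquad H_1:\ \mathrm{UFDM}^t\ge\varepsilon. \tag{1}$$
For fixed $t$ and $\varepsilon$, Theorem 3 of [1] solves (1) with $n=O(d\log d)$, because the constant in its proof is $O(\sqrt d)$ here.

We write $\hat\mu$ for the CF of a measure $\mu$, and $h_j$ for the orthonormal Hermite polynomials of $\mathcal G$. For a multi-index $a$, we put $h_a(z)=\prod_lh_{a_l}(z_l)$.

### 1.2. Models of Computation

A *statistic of order $\ell$* is a sum $F=\sum_{|S|\le\ell}F_S((Z_j)_{j\in S})$ whose terms are square-integrable under $H_0$. Examples are:

- polynomials of degree at most $\ell$ in the data;
- empirical squared distance covariance, and empirical HSIC with fixed bounded kernels ($\ell=4$);
- the $L^{2p}$ relaxations $\int|\Delta_n|^{2p}dw$ of UFDM, where $\Delta_n$ is the empirical gap of [1], $p$ is an integer and $w$ is a finite measure ($\ell=4p$).

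A *statistical query (SQ) algorithm with sample size $n$* adaptively submits measurable functions $f:\mathbb R^{2d}\to\mathbb R$ of at most polynomial growth with $\mathrm{Var}_{P_0}f\le1$. For each, it receives a number within $n^{-1/2}$ of $\mathbb E_Pf$. It solves (1) if it is correct with probability at least $2/3$ for every admissible $P$ and every valid way of answering. This version of Kearns' model [2] includes all $[-1,1]$-valued queries.

The cross-covariance, $\Delta$ and $\nabla\Delta$ can all be queried. Hence the procedure of [1], with batch averages replaced by such answers, is an SQ algorithm. It uses $O(d^2)$ queries for the warm-up and $O(d)$ per iteration.

## 2. Previous Work

**Hidden directions.** Diakonikolas, Kane and Stewart [3] showed that a moment-matching law planted in a random direction is hard to detect by SQ algorithms; see also [4,5]. Brennan et al. [6] related SQ bounds to bounds for functions of few observations. For Gaussian single-index models, Damian et al. [7] found the threshold $d^{k/2}$, where $k$ is the generative exponent of the model, and showed that every $k$ occurs. These results take the number of matched moments as an input. They do not say how many can be matched when the dependence is visible at a prescribed frequency. Our passage from moments to lower bounds follows their methods.

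**Periodic signals.** Continuous LWE [8] and the SQ bound for periodic functions in [5] give hardness at frequencies that grow with the dimension. The latter uses discrete Gaussians, whose moments match approximately and with unspecified constants. Neither gives the exponent at a fixed radius.

**Moments and CFs.** That matching moments forces CFs to be close is classical, and it is a basic tool in learning theory [9,10]. If $\mu$ shares $k$ moments with $\mathcal G$ and $k$ is even, Taylor's formula gives
$$|\hat\mu(t)-e^{-t^2/2}|\le2(et^2/k)^{k/2}.$$
This is useful only for $t^2<k/e$. We show that the true transition is at $t^2=2k$, and we find its shape. Sharp results are known for related problems: distribution functions under moment constraints [11], approximation of the Gaussian Laplace transform by compactly supported laws [12], and recovery of Gaussian mixtures from moments [13]. We know of no earlier form of Theorem 1, even on the line.

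**Tools.** Our upper bound for CFs is a quantitative use of the Weyl disc of the moment problem [14]. Our example starts from Gauss–Hermite quadrature [15], as in [3,12]. To make its marginals exactly Gaussian, we combine the Mhaskar–Saff inequality [16] with the $L^1$ duality used for moment matching in [17]. The matching test is a smooth test in the sense of Neyman [18].

### Motivation

The cumulant expansion in [1] identifies the cross-covariance as the first term of $\Delta$. A natural repair of the SVD warm-up is therefore to include higher cross-cumulants $\kappa_{p,q}$. We ask how many orders are needed at radius $t$.

## 3. Main Results

**Definition 1.** *A law in $\mathcal C_d$ is $k$-matched if its moments of total degree at most $k$ agree with those of $P_0$. Equivalently, $\kappa_{p,q}=0$ for all $p,q\ge1$ with $p+q\le k$. Let $\Lambda_k(t)$ be the supremum of $\mathrm{UFDM}^t$ over $k$-matched laws in all dimensions.*

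This supremum is attained with $d=1$ (Lemma A1), and hence in every dimension, by adding independent coordinates. Put $g(s)=\exp(-s_+^2/2)$, where $s_+=\max(s,0)$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $k\ge1$ and $t>0$,*
$$\big|\Lambda_k(t)-g(\sqrt{2k}-t)\big|\le\frac C{\sqrt k}.$$
*The same estimate holds with $\Lambda_k(t)$ replaced by $\sup_\mu\max_{|r|\le t}|\hat\mu(r)-e^{-r^2/2}|$, where $\mu$ ranges over laws on $\mathbb R$ sharing their first $k$ moments with $\mathcal G$.*

**Proof.** See Appendices A.2–A.4. □

**Interpretation via aliasing.** Near the origin, the Gauss–Hermite rule with about $k/2$ nodes resembles a lattice of spacing $2\pi/\sqrt{2k}$. Its CF therefore has a second Gaussian peak at $\sqrt{2k}$. Theorem 1 says that, up to the stated error, no moment-matching law can depart from the Gaussian CF sooner than this peak does.

### 3.1. Critical Order

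Define
$$k^*=k^*(t,\varepsilon)=\min\{k\ge1:\Lambda_k(t)<\varepsilon\}.$$
This is finite by Theorem 1. The alternative in (1) is non-empty exactly when $k^*\ge2$.

**Proposition 1.** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all $t>0$,*
$$\Big|\frac{k^*}2-\frac14\Big(t+\sqrt{2\log(1/\varepsilon)}\Big)^2\Big|\le C_\varepsilon.$$

**Proof.** See Appendix A.4. □

### 3.2. Lower Bounds

Let $2\le k\le k^*$. Fix a $(k-1)$-matched pair $(U,V)$ of real variables with $\mathrm{UFDM}^t\ge\varepsilon$. For unit vectors $u,v\in\mathbb R^d$, let $P_{u,v}$ be the law of
$$X=Uu+(I-uu^T)G,\qquad Y=Vv+(I-vv^T)G',$$
where $G,G'\sim\mathcal G_d$ and $(U,V)$ are independent. Every $P_{u,v}$ satisfies $H_1$. Let $\mathbb E_0$ denote expectation under $H_0$. Let $\mathbb E_1$ denote expectation when $u,v$ are drawn once, independently and uniformly, and the sample is then drawn from $P_{u,v}$.

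**Theorem 2.** *Let $2\le k\le k^*$, let $\ell\ge1$ be an integer with $4\ell\le d-2$, and put $b=8(k+1)(8k\ell/d)^{k/2}$.*

1. *Every statistic $F$ of order $\ell$ satisfies $(\mathbb E_1F-\mathbb E_0F)^2\le(e^{nb}-1)\,\mathrm{Var}_0F$.*
2. *Every SQ algorithm that solves (1) with at most $2^{\ell-3}$ queries has sample size $n>1/(4b)$.*

**Proof.** See Appendix A.5. □

Take $k=k^*$, with $t$ and $\varepsilon$ fixed. If $n=o(d^{k^*/2})$, the mean of any statistic of bounded order moves by a vanishing fraction of its null standard deviation. An SQ algorithm with polynomially many queries needs $n\gtrsim(d/\log d)^{k^*/2}$.

**Remark on smoothness.** Suppose that $(U,V)$ has $\mathrm{UFDM}^t>\varepsilon$. We may replace it by $c(U,V)+\sqrt{1-c^2}\,G''$, with independent $G''\sim\mathcal G_2$ and $c<1$ close to one. This preserves the marginals, the matched moments and the strict inequality. The hard laws then have smooth positive densities.

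### 3.3. A Matching Test

Let $K(z,z')=\sum_{1\le|a|\le k^*}h_a(z)h_a(z')$ on $\mathbb R^{2d}$. It is the sum of the coefficients of $x,\dots,x^{k^*}$ in
$$\prod_{l=1}^{2d}\sum_{j=0}^{k^*}h_j(z_l)h_j(z_l')x^j,$$
so it can be evaluated in $O(d(k^*)^2)$ arithmetic operations.

> **Algorithm 1** Hermite kernel test
>
> **Require:** order $k^*$, level $\delta\in(0,1)$, sample $Z_1,\dots,Z_n$.
>
> Compute $S_n=\frac1{n(n-1)}\sum_{i\ne j}K(Z_i,Z_j)$ and $N=\binom{2d+k^*}{k^*}-1$.
>
> **Reject** $H_0$ if $S_n>\frac2n\sqrt{N/\delta}$.

**Theorem 3.** *There is $C=C(t,\varepsilon)$ such that, for every $d$ and $n\ge Cd^{k^*/2}/\delta$, Algorithm 1 errs with probability at most $\delta$ under $H_0$ and under every law in $\mathcal C_d$ satisfying $H_1$. It uses $O(n^2d(k^*)^2)$ arithmetic operations.*

**Proof.** See Appendix A.6. □

The statistic $S_n$ has order two, and the proof shows that it achieves the separation that Theorem 2 excludes for smaller samples. Thus $k^*/2$ is the exact exponent for statistics of any fixed order $\ell\ge2$.

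## 4. Example: The Radius $t=25$

The experiments in [1] fix $t=25$. The constants in our construction are small enough to treat this value directly.

**Proposition 2.** *There are standard Gaussian variables $U,V$ whose cross-cumulants vanish through total order $311$ and for which $\mathrm{UFDM}^{25}(U,V)>0.98$.*

**Proof.** See Appendix A.4. □

**Consequences.** The largest possible value of UFDM is one, so this dependence is almost maximal. Yet no population cumulant tensor of order at most $311$ carries any information about the hidden directions.

Theorem 2 applies with $k=312$. An estimate of $\mathrm{UFDM}^{25}$ with error at most $0.49$ distinguishes these laws from $P_0$. An SQ algorithm with polynomially many queries therefore needs
$$n\gtrsim(d/\log d)^{156}\qquad(d\to\infty)$$
to produce such an estimate. The global maximiser of [1] needs $O(d\log d)$ observations.

## 5. Conclusions

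**Results.** Under Gaussian marginals, dependence at radius $t$ can be hidden from about $t^2/2$ orders of cross-cumulants, and no more. For bounded-order statistics, this gives a sample exponent of about $t^2/4$, which we determined up to $O_\varepsilon(1)$. In the SQ model with polynomially many queries, no change of warm-up or optimiser gives a smaller exponent.

**Limitations.** Theorem 2 concerns two restricted models and is not a lower bound for all polynomial-time algorithms. Its first part excludes separation in mean, and its second part allows adversarial errors in the answers. Algorithm 1 uses samples, and we do not claim a matching SQ algorithm. The bounds are worst-case and their constants depend heavily on $t$. They do not contradict the good performance on the patterns tested in [1].

**Future work.** The lower bounds apply to any class of marginals containing the Gaussian one, but the exponent for a larger class may be higher. It is also open whether estimating UFDM has a larger exponent than detecting it.

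## Appendix A

Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line. We write $\omega=\sqrt m$.

### Appendix A.1. Preliminaries

**Lemma A1.** *The supremum $\Lambda_k(t)$ is attained in $\mathcal C_1$. Moreover, there is $c=c(t,\varepsilon)>0$ such that every law in any $\mathcal C_d$ satisfying $H_1$ has $\sum_{1\le|a|\le k^*}(\mathbb Eh_a(Z))^2\ge c$.*

**Proof.** Write a maximising frequency as $(\|\alpha\|u,\|\beta\|v)$ with unit vectors $u,v$. The pair $(U,V)=(u^TX,v^TY)$ has law in $\mathcal C_1$ and the same $\mathrm{UFDM}^t$. It is $k$-matched if $(X,Y)$ is.

The set $\mathcal C_1$ is weakly compact. On it, moments are continuous by uniform integrability, and $\mathrm{UFDM}^t$ is continuous by locally uniform convergence of CFs. This proves attainment.

On the compact subset where $\mathrm{UFDM}^t\ge\varepsilon$, the continuous function $\sum_{1\le p+q\le k^*}(\mathbb Eh_p(U)h_q(V))^2$ has no zero, by the definition of $k^*$. It is therefore at least some $c>0$. The polynomials $h_p(u^Tx)h_q(v^Ty)$ in this sum are orthonormal in $L^2(P_0)$ and lie in the span of $\{h_a:1\le|a|\le k^*\}$. Bessel's inequality completes the proof. □

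Put $E_\pm=h_m\pm ih_{m-1}$ and $\Theta=E_-/E_+$. Let $w_1,\dots,w_m$ be the zeros of $h_m$, which are real and simple. Since
$$\frac{h_{m-1}(z)}{h_m(z)}=\frac1\omega\sum_j\frac1{z-w_j}$$
has negative imaginary part for $\Im z>0$, we have $E_+\ne0$ and $|\Theta|<1$ there. On the real line, $|\Theta|=1$.

The identities $h_m'=\omega h_{m-1}$ and $h_{m-1}'=zh_{m-1}-\omega h_m$ give $E_\pm'=\mp i\omega E_\pm\pm\frac z2(E_+-E_-)$. Hence
$$\Theta'=2i\omega\Theta-\tfrac z2(1-\Theta^2). \tag{A1}$$
For $z=x+iy$, this reads $\partial_y\Theta=-2\omega\Theta-\frac{iz}2(1-\Theta^2)$. Integrating upwards from the real axis yields
$$|\Theta(z)|\le e^{-2\omega y}+\frac{|z|}{2\omega},\qquad y\ge0. \tag{A2}$$

### Appendix A.2. The Upper Bound for Characteristic Functions

**Lemma A2.** *If a law $\mu$ on $\mathbb R$ shares its first $2m-2$ moments with $\mathcal G$, then for all $t\ge0$,*
$$|\hat\mu(t)-e^{-t^2/2}|\le g(2\omega-t)+C/\omega.$$

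**Proof.** We may assume that $m$ is large. Put $s=2\omega-t$. If $s\le\omega^{-1/2}$, then $g(s)\ge1-1/\omega$, and the trivial bound $1+e^{-t^2/2}$ suffices. Otherwise put $y=\min(s,\sqrt{2\log\omega})$ and $z=x+iy$. Define
$$D(z)=\int\frac{d(\mu-\mathcal G)(w)}{w-z}=i\int_0^\infty e^{i\tau z}\big(\hat\mu(-\tau)-e^{-\tau^2/2}\big)\,d\tau.$$
Step 1 shows that $D$ is integrable in $x$. Fourier inversion therefore gives
$$|\hat\mu(t)-e^{-t^2/2}|\le\frac{e^{yt}}{2\pi}\int|D(x+iy)|\,dx. \tag{A3}$$

**Step 1. Large $|x|$.** Choose an even $j\in[m/8-2,m/8]$. Moment matching gives
$$z^jD(z)=\int\frac{w^j}{w-z}\,d(\mu-\mathcal G)(w),$$
so $|D(z)|\le2j^{j/2}/(y|x|^j)$. Thus
$$\int_{|x|>\omega/2}|D|\,dx\le\frac{2\omega}y\Big(\frac{4j}m\Big)^{j/2}\le C\omega^{3/2}2^{-m/16}.$$
Since $e^{yt}\le e^{2\omega\sqrt{2\log\omega}}$, this region contributes at most $C/\omega$ to (A3).

**Step 2. A pointwise bound.** For $\nu\in\{\mu,\mathcal G\}$, put
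$$Q_j^\nu=\int\frac{h_j(w)}{w-z}\,d\nu(w),\qquad A^\nu_\pm=Q_m^\nu\pm iQ_{m-1}^\nu.$$
Integrating the Christoffel–Darboux formula gives $h_{m-1}(z)Q^\nu_m-h_m(z)Q^\nu_{m-1}=1/\omega$, that is,
$$E_+A_-^\nu-E_-A_+^\nu=2i/\omega. \tag{A4}$$
For $j<m$, the three-term recurrence gives
$$\mathbf 1_{j=0}+zQ^\nu_j=\sqrt{j+1}\,Q^\nu_{j+1}+\sqrt j\,Q^\nu_{j-1}.$$
Multiply by $\overline{Q^\nu_j}$, take imaginary parts and sum over $j$. The right side telescopes, and we obtain
$$\omega\,\Im\big(Q^\nu_m\overline{Q^\nu_{m-1}}\big)=y\Big(\sum_{j<m}|Q^\nu_j|^2-\int\frac{d\nu(w)}{|w-z|^2}\Big)\le0.$$
The inequality is Bessel's, since $h_0,\dots,h_{m-1}$ are orthonormal in $L^2(\nu)$. It says that $|A_+^\nu|\le|A_-^\nu|$. By (A4),
$$|A_+^\mu|\le\frac2{\omega|E_+|(1-|\Theta|)}.$$

Write $Q=Q_m^{\mathcal G}$ and $A=A_+^{\mathcal G}$, so that $A_-^{\mathcal G}=2Q-A$. Then (A4) for $\mathcal G$ gives $1/|E_+|\le\omega(|Q|+|A|)$. Moment matching gives $E_+D=A_+^\mu-A$. Consequently,
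$$|D|\le\frac{2\omega(|Q|+|A|)^2}{1-|\Theta|}+\omega|A|(|Q|+|A|).$$
For $|x|\le\omega/2$, inequality (A2) gives $|\Theta|\le\min\{1/2,\,C(1+|z|)/\omega\}$. In this region, therefore,
$$|D|\le2\omega|Q|^2+C(1+|z|)|Q|^2+C\omega\big(|Q||A|+|A|^2\big). \tag{A5}$$
The right side no longer depends on $\mu$.

**Step 3. Gaussian integrals.** Put $f_l(\tau)=\tau^le^{-\tau^2/2}/\sqrt{l!}$ and $\mathcal Lf=\int_0^\infty e^{i\tau z}f(\tau)\,d\tau$. Since $\int h_l(w)e^{-i\tau w}d\mathcal G=(-i)^lf_l(\tau)$, we have $Q_l^{\mathcal G}=i(-i)^l\mathcal Lf_l$. Also $f_m=\tau f_{m-1}/\omega$ and $f_m'=(m-\tau^2)f_{m-1}/\omega$. Hence
$$|Q|=|\mathcal Lf_m|,\qquad|A|=\frac{|\mathcal L[(\tau-\omega)f_{m-1}]|}\omega,\qquad|zQ|=\frac{|\mathcal L[(m-\tau^2)f_{m-1}]|}\omega. \tag{A6}$$

Stirling's formula gives $f_l(\sqrt l)^2\le(2\pi l)^{-1/2}$. For $v>-\sqrt l$,
$$\log\frac{f_l(\sqrt l+v)}{f_l(\sqrt l)}=l\log\Big(1+\frac v{\sqrt l}\Big)-\sqrt l\,v-\frac{v^2}2\le\min\Big\{-\frac{v^2}2,\ -v^2+\frac{v_+^3}{3\sqrt l}\Big\}.$$
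If $0\le p\le\min(e^{-v^2},e^{-2v^2+\eta})$ with $\eta\ge0$, then $p-e^{-2v^2}\le p(1-e^{-\eta})\le\eta e^{-v^2}$. It follows that
$$2\sqrt l\,f_l(\sqrt l+v)^2\le\sqrt{2/\pi}\,\big(e^{-2v^2}+l^{-1/2}v_+^3e^{-v^2}\big).$$

Put $\Gamma=e^{-2\omega y+y^2/2}$. The function $\sqrt{2/\pi}\,e^{-2v^2-2yv}$ is $e^{y^2/2}$ times the density of $N(-y/2,1/4)$. Also $\omega-\sqrt{m-1}\le1/\omega$ and $y\le\omega$. Thus, for $j=2,4$,
$$\int_0^\infty f_m^2e^{-2y\tau}d\tau\le\Big(1+\frac C\omega\Big)\frac\Gamma{2\omega},\qquad\int_0^\infty|\tau-\omega|^jf_{m-1}^2e^{-2y\tau}d\tau\le C(1+y)^j\frac\Gamma\omega.$$
Apply Plancherel's theorem to (A6), using $|m-\tau^2|/\omega\le2|\tau-\omega|+|\tau-\omega|^2$. In the norm of $L^2(dx/2\pi)$, we get
$$\|Q\|^2\le\Big(1+\frac C\omega\Big)\frac\Gamma{2\omega},\qquad\|A\|^2\le C(1+y)^2\frac\Gamma{\omega^3},\qquad\|zQ\|^2\le C(1+y)^4\frac\Gamma\omega.$$

**Step 4. Conclusion.** Insert these bounds into (A5), use the Cauchy–Schwarz inequality, and combine with (A3) and Step 1:
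$$|\hat\mu(t)-e^{-t^2/2}|\le e^{-sy+y^2/2}\Big(1+\frac{C(1+y)^2}\omega\Big)+\frac C\omega.$$
If $y=s$, this is at most $e^{-s^2/2}+C/\omega$. If $y<s$, then $e^{-sy+y^2/2}\le e^{-y^2/2}=1/\omega$, and the bound is at most $C/\omega$. □

### Appendix A.3. The Extremal Pair

Let $\mu_m=\sum_j\lambda_j\delta_{w_j}$ be the $m$-point Gauss–Hermite rule. It is a probability measure that shares $2m-1$ moments with $\mathcal G$ [15].

Let $T$ be the symmetric tridiagonal matrix indexed by $0,1,\dots$, with zero diagonal and $T_{j-1,j}=\sqrt j$. Let $T_m$ be its leading $m\times m$ block. The $l$th moments of $\mathcal G$ and $\mu_m$ are $(T^l)_{00}$ and $(T_m^l)_{00}$. The nodes are the eigenvalues of $T_m$, so $|w_j|\le2\omega$.

**Lemma A3.** *Let $\mathcal E(\zeta)=e^{\zeta^2/2}-\int e^{\zeta w}d\mu_m$ and $\mathrm{Po}_j(\lambda)=e^{-\lambda}\lambda^j/j!$.*

1. *For complex $\zeta$, $|\mathcal E(\zeta)|\le\mathcal E(|\zeta|)\le\sum_{j\ge m}(|\zeta|^2/2)^j/j!$.*
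2. *For real $\zeta$, $\int e^{\zeta w}d\mu_m\le e^{\zeta^2/2}$. In particular, $\lambda_je^{w_j^2/2}\le1$.*
3. *If $0\le r\le2\sqrt{m-1}$, then $\mathcal E(r)\le e^{r^2/2}\,\frac{r^2}2\,\mathrm{Po}_{m-1}(r^2/4)$.*

**Proof.** The difference $(T^l)_{00}-(T_m^l)_{00}$ is the total weight of the closed walks of length $l$ from $0$ that visit $m$. It lies between $0$ and $(T^l)_{00}$, and it vanishes if $l$ is odd or $l<2m$. This proves part 1 and the first claim of part 2. The second claim follows by taking $\zeta=w_j$.

Each such walk has a step from $m-1$ to $m$. So the difference is at most
$$\omega\sum_{p+q+1=l}(T^p)_{0,m-1}(T^q)_{m,0}.$$
Since $\sum_p(T^p)_{0,j}\tau^p/p!=\int e^{\tau w}h_j\,d\mathcal G=e^{\tau^2/2}\tau^j/\sqrt{j!}$, summing against $r^l/l!$ gives
$$\mathcal E(r)\le\int_0^re^{(\tau^2+(r-\tau)^2)/2}\frac{\tau^{m-1}(r-\tau)^m}{(m-1)!}\,d\tau=e^{r^2/2}\int_0^r(r-\tau)\,\mathrm{Po}_{m-1}\big(\tau(r-\tau)\big)\,d\tau.$$
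Finally, $\tau(r-\tau)\le r^2/4$, and $\mathrm{Po}_{m-1}$ increases on $[0,m-1]$. □

**Lemma A4.** *For $m\ge4$, we have $|\hat\mu_m(2\omega)|\ge1-\frac{29}{24m}$. For $0\le s\le\omega/2$, we have $|\hat\mu_m(2\omega-s)|\ge e^{-s^2/2}-C/\omega$.*

**Proof.** On the real line, write $\Theta=e^{i\theta}$ with $\theta$ smooth. By (A1), $\theta'(x)=2\omega+x\sin\theta(x)$. Thus $\theta(x)=\theta(0)+2\omega x+\chi(x)$, where $\chi(x)=\int_0^xu\sin\theta(u)\,du$. Substituting $2\omega=\theta'-u\sin\theta$ and integrating by parts gives
$$2\omega\chi(x)=-x\cos\theta(x)+\int_0^x\cos\theta\,du-\int_0^xu^2\sin^2\theta\,du.$$
So $|\chi(x)|\le(2|x|+|x|^3/3)/(2\omega)$. The Gaussian moments $1,3,15$ then give $\int\chi^2d\mu_m\le29/(12m)$.

By parity, $\Theta(0)=\pm1$, and at each node $\Theta(w_j)=-1$. Hence $e^{2i\omega w_j}=\pm e^{-i\chi(w_j)}$, with the same sign for all $j$. The first claim follows from $\cos\chi\ge1-\chi^2/2$. For the second,
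$$|\hat\mu_m(2\omega-s)|\ge|\hat\mu_m(s)|-\int|\chi|\,d\mu_m\ge e^{-s^2/2}-|\mathcal E(is)|-2/\omega.$$
Lemma A3 gives $|\mathcal E(is)|\le\sum_{j\ge m}(e/8)^j\le C/\omega$. □

Let $W\sim\mu_m$ and $W'\sim\mathcal G$ be independent, and let $\nu$ be the law of
$$\Big(\frac{W+W'}{\sqrt2},\ \frac{W-W'}{\sqrt2}\Big).$$
It has the moments of $\mathcal G_2$ through degree $2m-1$, and $\hat\nu(r/\sqrt2,r/\sqrt2)=\hat\mu_m(r)$. Its marginals are not Gaussian. The next lemma corrects them without disturbing those moments.

**Lemma A5.** *Let $m\ge150$ and $\delta=me^{-m/14}$. There is a $(2m-1)$-matched $P^*\in\mathcal C_1$ with $\sup|\hat P^*-\hat\nu|\le5\delta/2$.*

**Proof.** Let $B$ be the closed disc of radius $\sqrt{5m}$ centred at the origin.

**Step 1. The marginals are nearly Gaussian on $[-\sqrt{5m},\sqrt{5m}]$.** The two marginals of $\nu$ have the same density $R$ with respect to $\mathcal G$. With $x=u/\sqrt2$ and $\xi\sim\mathcal G$,
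$$R(u)=\sqrt2\int e^{xw-x^2/2-(w-x)^2/2}d\mu_m(w)=\sqrt2\,e^{-x^2/2}\,\mathbb E_\xi\Big[e^{-i\xi x}\int e^{(x+i\xi)w}d\mu_m(w)\Big].$$
With $\mathcal G$ in place of $\mu_m$, this expression equals one. Thus
$$|R(u)-1|\le\sqrt2\,e^{-x^2/2}\,\mathbb E_\xi|\mathcal E(x+i\xi)|.$$

Let $u^2\le5m$. If $\xi^2\le m/6$, then $|x+i\xi|^2\le8m/3$. By parts 1 and 3 of Lemma A3 and Stirling's formula, these $\xi$ contribute at most
$$\frac1{\sqrt\pi}\sqrt{\frac m6}\,\frac{8m}3\,\mathrm{Po}_{m-1}(2m/3)\le\frac{4m}{\pi\sqrt{12}}\,e^{-m(\log(3/2)-1/3)}\le0.37\,me^{-m/14}.$$
For the other $\xi$, part 2 gives $|\mathcal E(x+i\xi)|\le2e^{x^2/2}$, so they contribute at most $2\sqrt2\,e^{-m/12}$. Hence
$$R(u)\le1+\delta/2\qquad\text{for }u^2\le5m. \tag{A7}$$

**Step 2. The exterior of $B$ barely affects polynomials.** We claim that every real polynomial $p$ on $\mathbb R^2$ of degree at most $2m-1$ satisfies
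$$\int_{B^c}|p|\,d\nu\le\frac\delta4\int|p|\,d\mathcal G_2. \tag{A8}$$
Put $M=\sup_z|p(z)|e^{-\|z\|^2/2}$. The function $p(z)e^{-\|z\|^2/2}$ lies in the span of $m(2m+1)$ products of Hermite functions that are orthonormal in $L^2(dz)$. Each product is bounded by $\pi^{-1/2}$, since each factor is bounded by $\pi^{-1/4}$ [19]. Expanding in them gives
$$M\le2m(2m+1)\int|p|\,d\mathcal G_2.$$

For $r\ge2\omega$, put
$$J(r)=\int_{2\omega}^r\sqrt{s^2-4m}\,ds=\frac r2\sqrt{r^2-4m}-2m\log\frac{r+\sqrt{r^2-4m}}{2\omega}.$$
The Mhaskar–Saff inequality states that $|p(z)|e^{-\|z\|^2/2}\le Me^{-J(\|z\|)}$ for $\|z\|\ge2\omega$. To verify it, let $p_1$ be the restriction of $p$ to a line through the origin. With the branch $\sqrt{\zeta^2-4m}\sim\zeta$, the function
$$p_1(\zeta)\,e^{(\zeta\sqrt{\zeta^2-4m}-\zeta^2)/2}\Big(\frac{\zeta+\sqrt{\zeta^2-4m}}{2\omega}\Big)^{-2m}$$
is analytic off $[-2\omega,2\omega]$ and bounded at infinity. Its boundary modulus is $|p_1(\zeta)|e^{-\zeta^2/2}\le M$, so the maximum principle applies.

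We have $J(\sqrt{5m})=m\big(\frac{\sqrt5}2-2\log\frac{1+\sqrt5}2\big)>0.155m$. Fix a node $w_j$, and let $r^2=w_j^2+w'^2\ge5m$ with $w'>0$. Since $w_j^2\le4m$,
$$\frac{dJ(r)}{dw'}=\frac{w'\sqrt{r^2-4m}}r\ge\frac{r^2-4m}r\ge\frac\omega{\sqrt5}.$$
So the integral of $e^{-J(r)}$ over $\{w'\in\mathbb R:r^2>5m\}$ is at most $(2\sqrt5/\omega)e^{-0.155m}$. Lemma A3 gives $\sum_j\lambda_je^{w_j^2/2}\le m$. Therefore
$$\int_{B^c}|p|\,d\nu\le\frac{Mm}{\sqrt{2\pi}}\,\frac{2\sqrt5}\omega\,e^{-0.155m}\le8m^{5/2}e^{-0.155m}\int|p|\,d\mathcal G_2.$$
For $m\ge150$, the last coefficient is at most $\delta/4$. This proves (A8).

**Step 3. Correction.** By (A8) and the Hahn–Banach theorem, there is a real function $q$ with $|q|\le\delta/4$ such that $\int pq\,d\mathcal G_2=\int_{B^c}p\,d\nu$ for all $p$ of degree at most $2m-1$. Define the nonnegative measure
$$\nu_1=\frac{\nu|_B+(q+\delta/4)\,\mathcal G_2}{1+\delta}.$$
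Its moments through degree $2m-1$ are $1-\eta$ times those of $\mathcal G_2$, where $\eta=3\delta/(4+4\delta)$. By (A7), both its marginals are at most $\mathcal G$.

Let $\sigma_1,\sigma_2\ge0$ be the differences between $\mathcal G$ and these marginals. Their moments through degree $2m-1$ are $\eta$ times those of $\mathcal G$. Hence
$$P^*=\nu_1+\eta^{-1}\sigma_1\otimes\sigma_2$$
has Gaussian marginals and is $(2m-1)$-matched.

Both $P^*$ and $\nu$ dominate $\nu|_B/(1+\delta)$. By (A8) with $p=1$, this measure has mass at least $1-5\delta/4$. The two CFs therefore differ by at most $5\delta/2$. □

### Appendix A.4. Proofs of Theorem 1 and Propositions 1 and 2

**Proof of Theorem 1.** Let $m=\lfloor k/2\rfloor+1$, so that $2m-2\le k\le2m-1$. We may assume $m\ge150$. The function $g$ is non-increasing and 1-Lipschitz, and $|2\omega-\sqrt{2k}|\le C/\omega$. It is therefore enough to compare with $g(2\omega-t)$.

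If $Z$ is $k$-matched and $0<\|\gamma\|\le t$, then $\gamma^TZ/\|\gamma\|$ shares $2m-2$ moments with $\mathcal G$. Lemma A2 gives $|\Delta(\gamma)|\le g(2\omega-t)+C/\omega$.

The lower bound is trivial for $t<3\omega/2$, where $g(2\omega-t)\le e^{-m/8}$. Otherwise put $r=\min(t,2\omega)$. Lemmas A4 and A5 show that, under $P^*$,
$$|\Delta(r/\sqrt2,r/\sqrt2)|\ge|\hat\mu_m(r)|-\tfrac52me^{-m/14}-e^{-r^2/2}\ge g(2\omega-t)-C/\omega. \tag{A9}$$
The statement on the line follows in the same way from Lemmas A2 and A4. □

**Proof of Proposition 1.** Put $s=\sqrt{2\log(1/\varepsilon)}$ and $L=t+s$. Then $g(s)=\varepsilon$ and $g'(s)=-s\varepsilon$. Fix $B>4C/(s\varepsilon)$, with $C$ from Theorem 1. Consider integers $k$ with $2k=L^2+x$ and $B\le|x|\le B+2$. For large $t$, Theorem 1 gives
$$\Big|\Lambda_k(t)-\varepsilon+\frac{s\varepsilon x}{2L}\Big|\le\frac{2C}L+O_\varepsilon(L^{-2}).$$
So $\Lambda_k(t)<\varepsilon$ when $x>0$, and $\Lambda_k(t)>\varepsilon$ when $x<0$. Both signs of $x$ occur, and $\Lambda_k(t)$ is non-increasing in $k$. Thus $|2k^*-L^2|\le B+2$ for large $t$. Since $k^*$ is finite and non-decreasing in $t$, enlarging the constant covers the remaining $t$. □

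**Proof of Proposition 2.** Take $m=156$. Then $P^*$ is $311$-matched, and $r=2\sqrt{156}<25$. Lemma A4 and the first inequality in (A9) give
$$\mathrm{UFDM}^{25}\ge1-\frac{29}{3744}-390e^{-156/14}-e^{-312}>1-0.008-0.006>0.98.\qquad\square$$

### Appendix A.5. Proof of Theorem 2

We use the following fact. Suppose that a law has standard Gaussian coordinates and square-summable Hermite coefficients. Then its density with respect to the standard Gaussian measure is the $L^2$ function with those coefficients. Indeed, the law and the signed measure defined by that function have the same moments, and both have all exponential moments, so they coincide.

**Step 1. The correlation kernel.** Put $c_{pq}=\mathbb Eh_p(U)h_q(V)$. Then $c_{pq}=0$ for $1\le p+q<k$. Since both marginals are Gaussian, Bessel's inequality gives $\sum_qc_{pq}^2\le1$ for every $p$. For multi-indices with $|a|=p$ and $|a'|=q$, the Hermite generating function gives
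$$\mathbb E_{P_{u,v}}h_a(X)h_{a'}(Y)=c_{pq}\sqrt{\frac{p!\,q!}{a!\,a'!}}\;u^av^{a'}.$$
Let $(u',v')$ be an independent copy of $(u,v)$. Put $\rho_1=u^Tu'$, $\rho_2=v^Tv'$ and $\rho=\max(|\rho_1|,|\rho_2|)$. Summing degree by degree with the multinomial theorem, we get
$$\Psi:=\sum_{a\ne0}\mathbb E_{P_{u,v}}h_a(Z)\;\mathbb E_{P_{u',v'}}h_a(Z)=\sum_{p+q\ge k}c_{pq}^2\rho_1^p\rho_2^q.$$
The last series is absolutely dominated by
$$\sum_{p\ge0}\rho^{\max(p,k)}\le\frac{(k+1)\rho^k}{1-\rho}.$$

The variable $\rho_1^2$ has the $\mathrm{Beta}(1/2,(d-1)/2)$ law. Hence $\mathbb E\rho_1^j\le(j/d)^{j/2}$ for even $j$. Also, since $4\ell\le d-2$,
$$\mathbb E(1-\rho_1^2)^{-2\ell}=\prod_{j=1}^{2\ell}\frac{d-2j}{d-1-2j}\le2^{2\ell}.$$
It follows that $\|\rho^k\|_{2\ell}\le(8k\ell/d)^{k/2}$ and $\|(1-\rho)^{-1}\|_{2\ell}\le8$. Hölder's inequality gives
$$\|\Psi\|_\ell\le b. \tag{A10}$$
The same domination justifies the exchanges of sums and expectations below.

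**Step 2. Statistics of order $\ell$.** Consider the basis $\prod_jh_{a_j}(Z_j)$ of $L^2(P_0^{\otimes n})$, and call $\{j:a_j\ne0\}$ the support of a basis element. For $|S|\le\ell$, the squared $\mathbb E_1$-means of the elements with support $S$ sum to $\mathbb E\Psi^{|S|}\le b^{|S|}$.

In particular, any $\ell$ observations have a joint $L^2$ density under the mixture. So $\mathbb E_1F$ can be computed from the Hermite expansion of $F$, which involves only supports of size at most $\ell$. By the Cauchy–Schwarz inequality,
$$(\mathbb E_1F-\mathbb E_0F)^2\le\mathrm{Var}_0F\,\sum_{j=1}^\ell\binom njb^j\le(e^{nb}-1)\,\mathrm{Var}_0F.$$

**Step 3. Statistical queries.** Suppose that $n\le1/(4b)$, and fix a query $f$. Let $\mathcal A$ be the set of $(u,v)$ with $\mathbb E_{P_{u,v}}f-\mathbb E_0f>n^{-1/2}$, and suppose that it has probability $\eta>0$. Consider the average of $P_{u,v}$ over $\mathcal A$. By Hölder's inequality and (A10), its non-constant squared Hermite coefficients sum to
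$$\eta^{-2}\,\mathbb E[\Psi\mathbf 1_{\mathcal A\times\mathcal A}]\le\eta^{-2/\ell}b.$$
Since $\mathrm{Var}_{P_0}f\le1$, the Cauchy–Schwarz inequality gives $4b\le1/n\le\eta^{-2/\ell}b$. Thus $\eta\le2^{-\ell}$. The same holds for $-f$.

Let the oracle answer $\mathbb E_0f$ whenever this answer is valid. Fix the random bits of the algorithm and consider the at most $2^{\ell-3}$ queries that it makes under $H_0$. With probability at least $3/4$ over $(u,v)$, all the answers to them are also valid for $P_{u,v}$. The algorithm then runs exactly as under $H_0$. Its average probability of accepting $H_0$ under $P_{u,v}$ is therefore at least $2/3-1/4>1/3$, so it does not solve (1). □

### Appendix A.6. Proof of Theorem 3

Write $k=k^*$ and $H(z)=(h_a(z))_{1\le|a|\le k}$, so that $K(z,z')=H(z)^TH(z')$.

**Step 1. The null.** Under $H_0$, the statistic $S_n$ has mean zero and variance $2N/(n(n-1))\le4N/n^2$. Chebyshev's inequality bounds the rejection probability by $\delta$.

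**Step 2. A variance bound for every coupling.** Let $Z,Z'$ be independent with the same law in $\mathcal C_d$. Then
$$K(Z,Z')=\sum_{1\le p+q\le k}K_p(X,X')K_q(Y,Y'),\qquad K_p(x,x')=\sum_{|a|=p}h_a(x)h_a(x').$$
Whatever the coupling, $(X,X')$ is a standard Gaussian vector, and $\|K_p(X,X')\|_2^2\le d^p$. The same holds for $(Y,Y')$.

Gaussian hypercontractivity states that $\|f\|_4\le3^{j/2}\|f\|_2$ for polynomials $f$ of degree at most $j$ [20]. Hence $\|K_p\|_4\le3^pd^{p/2}$, and Hölder's inequality gives
$$\sigma:=\|K(Z,Z')\|_2\le(k+1)^23^kd^{k/2}.$$
Put $M=\mathbb EH(Z)$ and $\Sigma=\mathbb EH(Z)H(Z)^T$. Then $\mathbb ES_n=\|M\|^2$ and $\|\Sigma\|_F=\sigma$. The variance formula for a $U$-statistic of order two yields
$$\mathrm{Var}\,S_n\le\frac{4M^T\Sigma M}n+\frac{4\sigma^2}{n^2}\le\frac{4\sigma\|M\|^2}n+\frac{4\sigma^2}{n^2}.$$

**Step 3. The alternative.** Under $H_1$, Lemma A1 gives $\|M\|^2\ge c$. Since $N\le(3d)^k$, the rejection threshold is at most $c/2$ when $n\ge Cd^{k/2}/\delta$ and $C=C(t,\varepsilon)$ is large enough. By Chebyshev's inequality, the probability of acceptance is then at most
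$$\frac{16\sigma}{nc}+\frac{16\sigma^2}{n^2c^2}.$$
This is at most $\delta$ after enlarging $C$. The operation count follows from the formula for $K$ in Section 3.3. □

## References

1. Daniušis, P.; Juneja, S.; Kuzma, L.; Marcinkevičius, V. Measuring Statistical Dependence via Characteristic Function IPM. *Entropy* **2025**, *27*, 1254.
2. Kearns, M. Efficient noise-tolerant learning from statistical queries. *J. ACM* **1998**, *45*, 983–1006.
3. Diakonikolas, I.; Kane, D.M.; Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *arXiv* **2016**, arXiv:1611.03473.
4. Feldman, V.; Grigorescu, E.; Reyzin, L.; Vempala, S.; Xiao, Y. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* **2017**, *64*, 8.
5. Diakonikolas, I.; Kane, D.M.; Ren, L.; Sun, Y. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *arXiv* **2024**, arXiv:2403.04744.
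6. Brennan, M.; Bresler, G.; Hopkins, S.B.; Li, J.; Schramm, T. Statistical query algorithms and low-degree tests are almost equivalent. *arXiv* **2020**, arXiv:2009.06107.
7. Damian, A.; Pillaud-Vivien, L.; Lee, J.D.; Bruna, J. Computational-statistical gaps in Gaussian single-index models. *arXiv* **2024**, arXiv:2403.05529.
8. Bruna, J.; Regev, O.; Song, M.J.; Tang, Y. Continuous LWE. In Proceedings of the 53rd ACM Symposium on Theory of Computing (STOC), 2021.
9. Klivans, A.; Meka, R. Moment-matching polynomials. *arXiv* **2013**, arXiv:1301.0820.
10. Gollakota, A.; Klivans, A.R.; Kothari, P.K. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *arXiv* **2022**, arXiv:2211.13312.
11. Portnoy, S. Exact probability bounds under moment-matching restrictions. *arXiv* **2014**, arXiv:1411.2566.
12. Polyanskiy, Y.; Wu, Y. Note on approximating the Laplace transform of a Gaussian on a complex disk. *arXiv* **2020**, arXiv:2008.13372.
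13. Do, N.T.; Dao, Q.H. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. *arXiv* **2026**, arXiv:2611.36890.
14. Akhiezer, N.I. *The Classical Moment Problem and Some Related Questions in Analysis*; Oliver & Boyd: Edinburgh, UK, 1965.
15. Szegő, G. *Orthogonal Polynomials*, 4th ed.; American Mathematical Society: Providence, RI, USA, 1975.
16. Mhaskar, H.N.; Saff, E.B. Extremal problems for polynomials with exponential weights. *Trans. Am. Math. Soc.* **1984**, *285*, 203–234.
17. Diakonikolas, I.; Kane, D.M.; Pittas, T.; Zarifis, N. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In Proceedings of the 34th Conference on Learning Theory (COLT), 2021.
18. Neyman, J. "Smooth test" for goodness of fit. *Skand. Aktuarietidskr.* **1937**, *20*, 149–199.
19. Indritz, J. An inequality for Hermite polynomials. *Proc. Am. Math. Soc.* **1961**, *12*, 981–983.
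20. Janson, S. *Gaussian Hilbert Spaces*; Cambridge University Press: Cambridge, UK, 1997.
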